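# Sharp Error Bounds for the Homogeneous Self-Dual Model of a Stochastic Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin, Ariyawansa and Zhu [9] have shown that, for fixed block dimensions, a homogeneous self-dual algorithm reduces the residuals of a two-stage stochastic semidefinite program (SSDP) with $K$ realizations by a constant factor in $O(K^{3/2})$ arithmetic operations. A bounded point with residuals $\varepsilon$ is only guaranteed to lie within $O(\varepsilon^\theta)$ of a solution of the homogeneous model, and the known general lower bounds on $\theta$ decrease exponentially with $K$. In this paper, we show that $\theta$ can be chosen independently of $K$. Let $d$ be the number of degrees of freedom in the first stage, let $n_1\ge2$ be the order of the second-stage matrices, and put $q=2^{n_1-1}$. Without any regularity assumption one can take $\theta=q^{-(d+1)}/(q+1)$. If the model yields an optimal pair or an infeasibility certificate, one can take $\theta=q^{-(d+1)}$. Both exponents are the best possible when $K\ge d+2$. The multiplicative constants in these bounds depend on the data. For an arbitrary semidefinite program of order $N$, the same method gives the exponent $2^{-(N+1)}$ for the homogeneous model, which is optimal up to a factor of four.

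**Keywords:** Stochastic semidefinite programming, homogeneous self-dual algorithms, error bounds, central path, computational complexity.

## 1 Introduction

Two-stage stochastic semidefinite programs (SSDPs) [2] model decisions that are taken before some data are observed and are corrected afterwards by solving a semidefinite program. With $K$ realizations of the data, an SSDP is a deterministic semidefinite program (DSDP) with $K+1$ diagonal blocks. Decomposition algorithms for this problem are given in [3, 13].

The homogeneous self-dual approach was introduced for linear programs in [20] and extended to DSDPs in [6, 12, 17]. It needs no feasible starting point and no constraint qualification. Jin, Ariyawansa and Zhu [9] adapted it to SSDPs. For fixed block dimensions their algorithm uses $O(K^{3/2}L)$ arithmetic operations, where $L$ is the logarithm of the factor by which the residuals are reduced.

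This bound leaves a question open. *How large must $L$ be for the iterate to be close to a solution, and does the answer grow with $K$?* If residuals of size $\varepsilon$ imply a distance $O(\varepsilon^\theta)$ from the solution set, then distance $\delta$ is guaranteed once $L$ is about $\theta^{-1}\log(1/\delta)$. The general theory permits $\theta^{-1}$ to be exponential in $K$, which would outweigh any saving in the linear algebra.

In this paper, we determine the worst-case exponent. Let $d$ be the dimension of the null space of the first-stage equations, let $n_1\ge2$ be the order of the second-stage matrices, and let $q:=2^{n_1-1}$. We prove that the homogeneous model of every SSDP with finitely many realizations has an error bound with exponent

$$\theta_{\rm gen}:=\frac{1}{q^{\,d+1}(q+1)}.$$

If the model has a solution that yields an optimal pair or an infeasibility certificate, the exponent improves to

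$$\theta_{\rm dec}:=\frac1{q^{\,d+1}}.$$

Neither exponent can be increased when $K\ge d+2$. For example, with one first-stage degree of freedom and $2\times2$ recourse matrices, the worst-case exponents are $1/12$ and $1/4$ for every $K\ge3$. These results concern exponents only. The constants in the error bounds depend on the data, and we do not estimate them.

Earlier work on this question follows two lines. The first uses facial reduction. Sturm [19] proved an error bound with exponent $2^{-s}$, where $s$ is the singularity degree. For products of semidefinite cones, the results of Lourenço, Muramatsu and Tsuchiya [11] and Lourenço [10] allow $s$ to be replaced by the sum, over all blocks, of the order minus one. For the homogeneous model this gives $2^{-2(N-1)}$ for a DSDP of order $N$, and

$$2^{-2(n_0-1)-2K(n_1-1)}$$

for an SSDP with first-stage order $n_0$. To our knowledge these are the best general bounds available. When optimal solutions exist, the primal and dual can be treated separately, but the count remains linear in $K$. Related refinements and examples appear in [15, 16, 18]. Exponents obtained from the singularity degree are powers of $1/2$, so that argument cannot produce the sharp value $\theta_{\rm gen}$.

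The second line studies the central path as an algebraic curve. Its convergence rate is bounded in [4] in terms of the total size of the problem, and its ramification is studied in [14]. Our proof belongs to this line. We attach a rate of decay to each matrix entry along the path. The linking structure of an SSDP affects at most $2(d+1)$ of these rates, and between two such rates the realizations can be treated separately. Self-duality then shows that at most half of the linking rates are below $1/2$. The same symmetry improves the bound for general DSDPs from $2^{-2(N-1)}$ to $2^{-(N+1)}$ when $N\ge4$.

Several ingredients are borrowed. The comparison in Lemma 2 is the standard argument of Güler and Ye [7]. Viewing the central path as the largest point of a sublevel set, up to order of magnitude, is central to [1]. Our extremal problems are assembled from the chain of squarings used in [19]. Finiteness results independent of the number of realizations are also known in stochastic integer programming [8].

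The paper is arranged as follows. In §2 we fix notation and recall the homogeneous model. In §3 we study the rates of decay along its central path. The error bounds and their sharpness are proved in §4. We apply them to the algorithm of [9] in §5, and §6 contains concluding remarks.

## 2 Preliminaries

### 2.1 Notation and terminology

We write $\mathbb R^{n\vee n}$ for the real symmetric $n\times n$ matrices and $\bullet$ for the Frobenius inner product. We work in finite products of such spaces, whose factors we call *blocks*. A scalar is a block of order one. The inner product $\langle\cdot,\cdot\rangle$ is summed over the blocks, and $\|\cdot\|$ and $\operatorname{dist}$ refer to it. The order $\succeq$, inverses and matrix products are taken blockwise.

A subspace is *separable* if it is a direct sum of subspaces of the individual blocks. Constants in $O(\cdot)$ may depend on the problem data, except in operation counts.

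### 2.2 The Homogeneous Model for DSDPs

Consider the pair

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^{\mathsf T}y:\ \mathcal A^*y+S=C,\ S\succeq0\},$$

where $X$ and $S$ have blocks of orders $N_0,\dots,N_K$. Put $N:=\sum_kN_k$ and $\nu:=N+1$. Let $\mathcal E$ be the space of all $z=(X,\tau,S,\kappa)$, and let $\mathcal K:=\{z\in\mathcal E:z\succeq0\}$. Let $\mathcal L$ be the subspace of those $z$ for which some $y$ satisfies

$$\mathcal AX=\tau b,\qquad S=\tau C-\mathcal A^*y,\qquad \kappa=b^{\mathsf T}y-C\bullet X. \tag{1}$$

The solution set of the *homogeneous model* is $\mathcal Z:=\mathcal L\cap\mathcal K$.

A solution with $\tau>0$ gives an optimal pair $(X,S)/\tau$ with no duality gap. A solution with $\kappa>0$ gives a certificate of primal or dual infeasibility [17]. We call the model *decisive* if it has a solution with $\tau+\kappa>0$.

We call $\theta\in(0,1]$ an *error exponent* of the model if there is a constant $c$ such that

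$$\operatorname{dist}(z,\mathcal Z)\le c\,\operatorname{dist}(z,\mathcal L)^\theta\qquad\text{for all }z\in\mathcal K\text{ with }\|z\|\le1. \tag{2}$$

By scaling, such a bound then holds on every bounded subset of $\mathcal K$. Every smaller positive number is also an error exponent. The quantity $\operatorname{dist}(z,\mathcal L)$ is at most a constant times the norm of the residuals in (1), for any $y$.

Define

$$J(X,\tau,S,\kappa):=(S,\kappa,X,\tau),\qquad \mathbf 1:=(I,1,I,1).$$

The generic algorithm of [17], which is Algorithm 1 of [9], starts at $z=\mathbf 1$ and keeps $z\succ0$. At each iterate it sets $\mu:=\langle Jz,z\rangle/(2\nu)$, chooses parameters $\eta$ and $\gamma$, and takes a step along a Newton direction $\Delta z$. The linear equations in system (7) of [9], and the trace of its complementarity equations, give

$$\Delta z+\eta z\in\mathcal L,\qquad \langle Jz,\Delta z\rangle=-(1-\gamma)\nu\mu. \tag{3}$$

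We assume throughout the usual choice $\eta=1-\gamma\in[0,1]$. The next lemma is standard.

**Lemma 1.** *We have $\mathcal L^\perp=J\mathcal L$. Every iterate satisfies $0<\mu\le1$ and*

$$z-\mu\mathbf 1\in\mathcal L,\qquad\langle\mathbf 1,z\rangle=\nu(1+\mu). \tag{4}$$

*Proof.* Substituting (1) shows that $\langle Jz,z'\rangle=0$ for all $z,z'\in\mathcal L$. The projection of $\mathcal L$ onto $(X,\tau)$ is the null space of the map $(X,\tau)\mapsto\mathcal AX-\tau b$. The kernel of this projection has dimension equal to the rank of that map. Hence $\dim\mathcal L=\frac12\dim\mathcal E$, and $\mathcal L^\perp=J\mathcal L$.

A step of length $\rho$ gives

$$z^+=(1-\rho\eta)z+\rho(\Delta z+\eta z).$$

By (3), $\mu^+=(1-\rho\eta)\mu$, so the first relation in (4) is preserved. The second follows by expanding $\langle J(z-\mu\mathbf 1),z-\mu\mathbf 1\rangle=0$. □

Path-following versions of the algorithm maintain, for a fixed $\beta>0$, the conditions $\lambda_{\min}(XS)\ge\beta\mu$ and $\tau\kappa\ge\beta\mu$. Equivalently,

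$$Jz\succeq\beta\mu z^{-1}. \tag{5}$$

**Lemma 2.** *Suppose that $z\succ0$ satisfies (4) and (5) with $0<\mu\le1$. If $w\in\mathcal K$, $\|w\|\le1$ and $\operatorname{dist}(w,\mathcal L)\le\mu$, then $w\preceq(6\nu/\beta)z$.*

*Proof.* The point $Jz-\mu\mathbf 1$ lies in $\mathcal L^\perp$ and has norm at most $4\nu$. Therefore

$$\beta\mu\langle z^{-1},w\rangle\le\langle Jz,w\rangle=\langle Jz-\mu\mathbf 1,w\rangle+\mu\langle\mathbf 1,w\rangle\le6\nu\mu .$$

Thus $z^{-1/2}wz^{-1/2}$ is positive semidefinite with trace at most $6\nu/\beta$. □

### 2.3 SSDPs with Finite Event Space

After the probabilities are absorbed into the costs, an SSDP with $K$ realizations takes the form

$$\begin{array}{ll}\text{minimize}&\sum_{k=0}^KC_k\bullet X_k\\ \text{subject to}&\mathcal W_0X_0=h_0,\\ &\mathcal B_kX_0+\mathcal W_kX_k=h_k,\quad k=1,\dots,K,\\ &X_0,X_1,\dots,X_K\succeq0,\end{array} \tag{6}$$

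with $X_0\in\mathbb R^{n_0\vee n_0}$ and $X_k\in\mathbb R^{n_1\vee n_1}$ for $k\ge1$. Its homogeneous model is system (14) of [9]. We assume $n_1\ge2$ and put

$$d:=\dim\ker\mathcal W_0,\qquad q:=2^{n_1-1}.$$

If there are $m_0$ linearly independent first-stage equations, then $d=\frac12n_0(n_0+1)-m_0$.

We allow the number of second-stage equations to depend on $k$. Adding zero rows makes these numbers equal without changing $\mathcal L$. Our error bounds require no linear independence assumption.

## 3 Rates of Decay Along the Central Path

The results of this section hold for every DSDP.

### 3.1 Rates and Weights

For $0<\mu\le1$, let $z(\mu)$ minimize the strictly convex, coercive function $\langle\mathbf 1,z\rangle-\log\det z$ over all $z\succ0$ in $\mathcal L+\mu\mathbf 1$. This point is characterized by

$$z\succ0,\qquad z-\mu\mathbf 1\in\mathcal L,\qquad \mathbf 1-z^{-1}\in J\mathcal L .$$

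The point $\mu Jz(\mu)^{-1}$ satisfies the same conditions. Hence

$$Jz(\mu)=\mu z(\mu)^{-1},$$

so $z(\mu)$ is the central path. It satisfies (4), and it satisfies (5) with $\beta=1$. Applying Lemma 2 to $w=z(t\mu)/(2\nu)$ gives

$$z(t\mu)\preceq12\nu^2z(\mu)\qquad(0<t\le1). \tag{7}$$

The path is bounded and semialgebraic. For small $\mu$ it therefore has a convergent Puiseux expansion

$$z(\mu)=\sum_{a\ge0}z^{[a]}\mu^a,$$

whose exponents are rational numbers with a common denominator (see [5]). By (4), $z^{[a]}\in\mathcal L$ for $a<1$.

**Lemma 3.** *Each block of $\mathcal E$ has an orthonormal basis, independent of $\mu$, and numbers $\alpha_i\in[0,1]$ attached to the basis vectors, with the following properties.*

(a) *Let $D_\mu:=\operatorname{diag}(\mu^{\alpha_i/2})$ in these bases. Then $D_\mu^{-1}z(\mu)D_\mu^{-1}$ converges to some $M\succ0$ as $\mu\downarrow0$.*

(b) *Two blocks exchanged by $J$ have the same basis, and the numbers attached to a basis vector in these two blocks sum to one.*

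*Proof.* Let $Y(\mu)$ be one of the blocks $X_k(\mu)$ or $\tau(\mu)$. For a constant vector $u\ne0$, let $\alpha(u)$ be the leading exponent of $u^{\mathsf T}Y(\mu)u$. Both $Y(\mu)$ and $\mu Y(\mu)^{-1}$ are bounded, so $0\le\alpha(u)\le1$.

Since $Y(\mu)\succ0$, the sets $\{u:\alpha(u)\ge a\}\cup\{0\}$ are subspaces, and they are nested. Choose an orthonormal basis $(u_i)$ such that each of them is spanned by basis vectors, and put $\alpha_i:=\alpha(u_i)$. A nonzero combination of basis vectors with the same value $\alpha_i=a$ then has leading exponent exactly $a$.

By the Cauchy–Schwarz inequality, $D_\mu^{-1}Y(\mu)D_\mu^{-1}$ is bounded. Its entries are Puiseux series, so it converges to some $\bar Y\succeq0$. Taking limits in (7) gives

$$D_t\bar YD_t\preceq12\nu^2\bar Y\qquad(0<t\le1).$$

Suppose that $\bar Yu=0$. Then $\bar YD_tu=0$ for all such $t$. Distinct powers of $t$ are linearly independent, so $\bar Yu'=0$ for the component $u'$ of $u$ belonging to any one value $\alpha_i=a$. This gives $u'^{\mathsf T}Y(\mu)u'=o(\mu^a)$, and hence $u'=0$. Thus $\bar Y\succ0$.

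The block exchanged with $Y$ by $J$ is $\mu Y(\mu)^{-1}$. In the same basis, with the numbers $1-\alpha_i$, its scaled limit is $\bar Y^{-1}$. □

We use these bases from now on and call the $\alpha_i$ *rates*. The *weight* of entry $(i,i')$ of a block is $(\alpha_i+\alpha_{i'})/2$. Let $\mathcal E_a$ consist of the points supported on entries of weight $a$, and put

$$\mathcal G_a:=\bigoplus_{a'\le a}\mathcal E_{a'},\qquad\mathcal G_{<a}:=\bigoplus_{a'<a}\mathcal E_{a'} .$$

These subspaces are separable, and $J\mathcal E_a=\mathcal E_{1-a}$. Let $M^{[a]}$ be the component of $M$ in $\mathcal E_a$. Lemma 3 shows that

$$z^{[a]}\in\mathcal L\cap\mathcal G_a\ \text{ has $\mathcal E_a$-component }M^{[a]}\qquad(0\le a<1). \tag{8}$$

In particular, $z^*:=z^{[0]}=M^{[0]}$ belongs to $\mathcal Z$. It is positive definite on the span of the basis vectors of rate zero.

**Lemma 4.** *We have $\mathcal Z\subseteq\mathcal E_0$. The least positive weight $\theta_*$ is an error exponent.*

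*Proof.* Let $w\in\mathcal K$ satisfy $\|w\|\le1$ and $\operatorname{dist}(w,\mathcal L)\le\mu\le1$. Lemma 2 gives $w\preceq6\nu z(\mu)$. By the Cauchy–Schwarz inequality, every entry of $w$ of weight $a$ is $O(\mu^a)$, uniformly in $w$. If $w\in\mathcal Z$, letting $\mu\downarrow0$ shows that $w\in\mathcal E_0$.

Otherwise take $\mu=\operatorname{dist}(w,\mathcal L)$. Then $w$ is within $O(\mu^{\theta_*})$ of each of the subspaces $\mathcal L$ and $\mathcal E_0$. It is therefore within $O(\mu^{\theta_*})$ of some $w'\in\mathcal L\cap\mathcal E_0$. The point $w'$ is supported where $z^*$ is positive definite, and its eigenvalues are at least $-O(\mu^{\theta_*})$. Hence $w'+c'\mu^{\theta_*}z^*\in\mathcal Z$ for a suitable constant $c'$. □

### 3.2 Linking Weights

Fix a set of blocks, and let $\pi$ be the projection onto them. For a subspace $\mathcal U\subseteq\pi\mathcal E$, define

$$g_a(\mathcal U):=\dim(\mathcal U\cap\mathcal G_a)-\dim(\mathcal U\cap\mathcal G_{<a}),\qquad\mathcal U^\sharp:=J(\mathcal U^\perp\cap\pi\mathcal E).$$

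The number $g_a(\mathcal U)$ is the dimension of the space of $\mathcal E_a$-components of points of $\mathcal U\cap\mathcal G_a$. It is monotone in $\mathcal U$, and $\sum_ag_a(\mathcal U)=\dim\mathcal U$.

For two subspaces $\mathcal U,\mathcal P\subseteq\pi\mathcal E$, the set of *linking weights* is

$$\Lambda(\mathcal U,\mathcal P):=\{a:\ g_a(\mathcal U+\mathcal P)>g_a(\mathcal U\cap\mathcal P)\}.$$

**Lemma 5.** *The following statements hold.*

(a) $|\Lambda(\mathcal U,\mathcal P)|\le\dim(\mathcal U+\mathcal P)-\dim(\mathcal U\cap\mathcal P)$.

(b) $\Lambda(\mathcal U^\sharp,\mathcal P^\sharp)=\{1-a:a\in\Lambda(\mathcal U,\mathcal P)\}$.

(c) *If $s<a$ and $(s,a]$ contains no linking weight, then*

$$(\mathcal U+\mathcal P)\cap\mathcal G_a\subseteq(\mathcal U\cap\mathcal P\cap\mathcal G_a)+\mathcal G_s .$$

*Proof.* Part (a) follows by summing over the weights.

For (b), note that $J\mathcal G_{1-a}=\mathcal G_{<a}^\perp$. For any subspace $\mathcal V\subseteq\pi\mathcal E$ this gives

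$$\dim(\mathcal V^\sharp\cap\mathcal G_{1-a})=\dim\pi\mathcal E-\dim\mathcal V-\dim\pi\mathcal G_{<a}+\dim(\mathcal V\cap\mathcal G_{<a}).$$

The same identity holds with $\mathcal G_{<1-a}$ on the left and $\mathcal G_a$ on the right. Subtracting the two gives

$$g_{1-a}(\mathcal V^\sharp)=\dim\pi\mathcal E_a-g_a(\mathcal V).$$

Since $\sharp$ exchanges sums and intersections, (b) follows.

For (c), a point of $(\mathcal U+\mathcal P)\cap\mathcal G_a$ has the same $\mathcal E_a$-component as some point of $\mathcal U\cap\mathcal P\cap\mathcal G_a$. Subtract that point, and repeat at each smaller weight that exceeds $s$. □

### 3.3 Truncation of the Path

Call a level $c>0$ *regular* for a block if every entry of that block with weight at most $c$ has both of its rates at most $c$. In that case the entries of weight at most $c$ form a principal submatrix.

If $c$ is not regular, the block has rates $\alpha_i<\alpha_{i'}$ with $(\alpha_i+\alpha_{i'})/2\le c<\alpha_{i'}$. Consequently,

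$$\text{the irregular levels of a block lie in }\ \bigcup_\alpha\,[\alpha/2,\alpha), \tag{9}$$

where $\alpha$ ranges over the rates of the block other than its smallest rate.

Cutting off the Puiseux series at a level that is regular for all blocks produces an exact solution. The next lemma allows different blocks to be cut off at different levels, provided that no linking weight intervenes. This is what removes the dependence on $K$.

**Lemma 6.** *Let $\mathcal U,\mathcal P\subseteq\pi\mathcal E$ be subspaces, with $\mathcal P$ separable, and let $0<s<t\le1$. Suppose that:*

(i) *for every weight $a\in(0,1)$, some $u^{[a]}\in\mathcal U\cap\mathcal G_a$ has $\mathcal E_a$-component $\pi M^{[a]}$;*

(ii) *the interval $(s,t)$ contains no element of $\Lambda(\mathcal U,\mathcal P)$;*

(iii) *every block $j$ of $\pi\mathcal E$ has a regular level $c_j\in[s,t)$;*

(iv) *some entry of $\pi\mathcal E$ has weight in $(0,s]$.*

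*Then there is a curve $w(\mu)\in\mathcal U\cap\mathcal G_{<1}$ such that $w(\mu)\to0$ as $\mu\downarrow0$, and $z^*+w(\mu)\in\mathcal K\setminus\mathcal E_0$ for all small $\mu>0$.*

*Proof.* For weights $a\in(0,s]$, put $w^{[a]}:=u^{[a]}$.

For a weight $a\in(s,t)$, let $\pi_a$ be the projection onto the blocks $j$ of $\pi\mathcal E$ with $c_j\ge a$. By Lemma 5(c), $u^{[a]}\in(\mathcal P\cap\mathcal G_a)+\mathcal G_s$. This subspace is separable, so it also contains $\pi_au^{[a]}$. A second application of Lemma 5(c) gives a point

$$w^{[a]}\in\mathcal U\qquad\text{with}\qquad w^{[a]}-\pi_au^{[a]}\in\mathcal G_s .$$

Define $w(\mu):=\sum_{0<a<t}\mu^aw^{[a]}$, where the sum is over the weights. This curve lies in $\mathcal U\cap\mathcal G_{<1}$ and tends to zero.

Fix a block $j$ of $\pi\mathcal E$. If $a\le c_j$, then in this block $w^{[a]}$ is supported on weights at most $a$, and its entries of weight $a$ agree with those of $M$. If $a>c_j$, then in this block $w^{[a]}$ is supported on weights at most $s$, and $s\le c_j<a$.

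By regularity, block $j$ of $z^*+w(\mu)$ is therefore supported on the principal submatrix indexed by the rates at most $c_j$. After multiplication on both sides by $D_\mu^{-1}$, this submatrix converges to the corresponding principal submatrix of $M$. It is thus positive definite for small $\mu$. In the blocks outside $\pi\mathcal E$ we have $w(\mu)=0$. Hence $z^*+w(\mu)\in\mathcal K$.

Finally, consider the entry in (iv), and let $j$ be its block. Both of its rates are at most $c_j$, and one of them is positive. The corresponding diagonal entry of $z^*+w(\mu)$ is positive and has positive weight. So this point is not in $\mathcal E_0$. □

## 4 Error Bounds

### 4.1 General DSDPs

We first use only the symmetry of the rates.

**Theorem 1.** *For every DSDP with blocks of orders $N_0,\dots,N_K$, the number $2^{-2-\sum_k(N_k-1)}$ is an error exponent of the homogeneous model. In particular, $2^{-(N+1)}$ is an error exponent for every DSDP of order $N$.*

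*Proof.* Suppose that some $s\in[\theta_*,1)$ is regular for every block. Choose $t\in(s,1]$ so that $(s,t)$ contains no weight. Apply Lemma 6 to all blocks, with $\mathcal U=\mathcal L$, $\mathcal P=\{0\}$ and $c_j=s$. Hypothesis (i) is (8). We obtain a point of $\mathcal Z\setminus\mathcal E_0$, contrary to Lemma 4.

Thus the intervals in (9), taken over all blocks, cover $[\theta_*,1)$. Only those with $\alpha<1/2$ meet $(0,1/4)$. The scalar blocks contribute no intervals.

Suppose that $X_k$ has $r$ rates below $1/2$ and $S_k$ has $r'$ such rates. Lemma 3(b) gives $r+r'\le N_k$. These two blocks therefore contribute at most

$$\max(r-1,0)+\max(r'-1,0)\le N_k-1$$

intervals that meet $(0,1/4)$. Each interval has length one on the $\log_2$ scale. Hence $\log_2\bigl(1/(4\theta_*)\bigr)\le\sum_k(N_k-1)$, and Lemma 4 completes the proof. □

### 4.2 SSDPs

**Theorem 2.** *Consider any SSDP (6) with $n_1\ge2$.*

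(a) *The number $\theta_{\rm gen}=q^{-(d+1)}/(q+1)$ is an error exponent of its homogeneous model.*

(b) *If the model is decisive, then $\theta_{\rm dec}=q^{-(d+1)}$ is an error exponent.*

*Proof.* By Lemma 4 it suffices to bound $\theta_*$ from below.

We begin with an observation about hypothesis (iii) of Lemma 6. Let $0<s<t\le1$ with $t>qs$.

- A block of order at most $n_1$ has a regular level in $[s,t)$. Indeed, $n_1-1$ intervals of the form $[\alpha/2,\alpha)$ cannot cover $[s,t)$.
- A block of any order that has no rate in $(s,t)$ has the regular level $s$. This follows from (9), since $s<t/2$.

We will apply the second statement to the two first-stage blocks.

*Proof of (a).* Use all blocks and the separable subspace

$$\mathcal P:=\{z:\ X_0=0,\ \tau=0,\ \ \mathcal W_kX_k=0\text{ and }S_k\in\operatorname{range}\mathcal W_k^*\text{ for }k\ge1\}.$$

The blocks $S_0$ and $\kappa$ are unrestricted in $\mathcal P$. Thus $\mathcal P^\sharp=\mathcal P$, just as $\mathcal L^\sharp=\mathcal L$, and both subspaces have dimension $\frac12\dim\mathcal E$.

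The intersection $\mathcal L\cap\mathcal P$ is the kernel of the map $z\mapsto(X_0,\tau)$ on $\mathcal L$. The image of this map satisfies $\mathcal W_0X_0=\tau h_0$, so it has dimension at most $d+1$. By Lemma 5, the set $\Lambda:=\Lambda(\mathcal L,\mathcal P)$ satisfies

$$|\Lambda|\le2(d+1),\qquad\Lambda=1-\Lambda. \tag{10}$$

Let $a\in(0,1)$ be a rate of $X_0$. By (8), the $\mathcal E_a$-component of $z^{[a]}$ has a nonzero $X_0$ block. Since $X_0=0$ on $\mathcal P$, we have $a\in\Lambda$. By symmetry, the rates of $S_0$ in $(0,1)$ also belong to $\Lambda$.

We claim that

$$\theta_*\le s<t\le1\ \text{ and }\ (s,t)\cap\Lambda=\emptyset\quad\Longrightarrow\quad t\le qs. \tag{11}$$

If instead $t>qs$, the observation above supplies a regular level in $[s,t)$ for every block. Lemma 6 then gives a point of $\mathcal Z\setminus\mathcal E_0$, contrary to Lemma 4.

We may assume that $\theta_*<1/2$. Put $s_0:=\theta_*$, and let $s_1<\dots<s_r$ be the elements of $\Lambda$ in $(\theta_*,1/2)$. By (11), $s_r\le q^r\theta_*$.

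If $1/2\notin\Lambda$, then (10) gives $r\le d+1$ and shows that $(s_r,1-s_r)$ contains no element of $\Lambda$. Hence $1-s_r\le qs_r$, and

$$\theta_*\ge q^{-r}s_r\ge\frac{q^{-(d+1)}}{q+1}.$$

If $1/2\in\Lambda$, then $r\le d$, and (11) gives $1/2\le qs_r$. Hence $\theta_*\ge q^{-(d+1)}/2>\theta_{\rm gen}$.

*Proof of (b).* By Lemma 4, one of $\tau$ and $\kappa$ has rate zero, so the other has rate one. Thus exactly one of the components $\tau^*$ and $\kappa^*$ of $z^*$ is positive. We may assume that $\theta_*<1$. Then an entry of weight $\theta_*$ occurs in one of the blocks $X_k$ or $S_k$.

For $0<a<1$, we can arrange that the point in (8) has zero $\tau$-component. If $\kappa^*>0$, this already holds, because $\tau$ has weight one. If $\tau^*>0$, subtract a multiple of $z^*$, which leaves the $\mathcal E_a$-component unchanged. The $X$-part of the resulting point lies in $\ker\mathcal A$, and its $S$-part lies in $\operatorname{range}\mathcal A^*$.

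Hypothesis (i) of Lemma 6 therefore holds for each of the following pairs, the first on the $X$-blocks and the second on the $S$-blocks:

$$\begin{aligned}\mathcal U_X&:=\ker\mathcal A,&\mathcal P_X&:=\{X:X_0=0,\ \mathcal W_kX_k=0\text{ for }k\ge1\},\\ \mathcal U_S&:=\operatorname{range}\mathcal A^*,&\mathcal P_S&:=\{S:S_k\in\operatorname{range}\mathcal W_k^*\text{ for }k\ge1\}.\end{aligned}$$

The subspace $\mathcal P_X$ has codimension at most $d$ in $\mathcal U_X$. Also $\mathcal U_S=\mathcal U_X^\sharp$ and $\mathcal P_S=\mathcal P_X^\sharp$. By Lemma 5, the corresponding sets of linking weights satisfy

$$|\Lambda_X|\le d,\qquad\Lambda_S=1-\Lambda_X.$$

As in (a), the rates of $X_0$ in $(0,1)$ belong to $\Lambda_X$. Hence those of $S_0$ belong to $\Lambda_S$.

Choose a side, $X$ or $S$, that contains an entry of weight $\theta_*$, and let $\Lambda$ be its set of linking weights. We show that (11) holds for this set. If it fails, Lemma 6 gives a curve $w=w(\mu)$ on the chosen side. Extend it to a curve $\hat w$ in $\mathcal L$ by

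$$\hat w:=(w,0,0,-C\bullet w)\qquad\text{or}\qquad\hat w:=(0,0,w,b^{\mathsf T}y),$$

respectively, where $y$ is the least-norm solution of $-\mathcal A^*y=w$. The last component $\hat\kappa$ of $\hat w$ tends to zero.

Since $Jz^*\in\mathcal E_1$ and $w\in\mathcal G_{<1}$, Lemma 1 gives

$$0=\langle Jz^*,\hat w\rangle=\tau^*\hat\kappa .$$

So either $\hat\kappa=0$ or $\kappa^*>0$. In both cases $z^*+\hat w\in\mathcal Z\setminus\mathcal E_0$ for small $\mu$, contrary to Lemma 4. This proves (11).

The elements of $\Lambda$ divide $[\theta_*,1]$ into at most $d+1$ intervals. Applying (11) to each gives $1\le q^{d+1}\theta_*$. □

### 4.3 Sharpness

**Theorem 3.** *Let $n_0\ge1$, $n_1\ge2$ and $0\le d\le\frac12n_0(n_0+1)$.*

(a) *For every $K\ge d+1$ there is an SSDP with these parameters whose model is decisive and has no error exponent larger than $\theta_{\rm dec}$. Both this SSDP and its dual are strictly feasible.*

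(b) *For every $K\ge d+2$ there is an SSDP with these parameters whose model has no error exponent larger than $\theta_{\rm gen}$.*

*In both problems the matrices defining each $\mathcal W_k$ are linearly independent.*

*Proof.* Write $n:=n_1$. In this proof, matrix entries refer to the standard basis.

Choose linearly independent positive semidefinite matrices $V_1,\dots,V_d\in\mathbb R^{n_0\vee n_0}$. Let the first-stage equations be independent equations expressing

$$X_0=I+\sum_{i=1}^dx_iV_i,$$

and let $C_0=0$. The coordinates $x_i$ are affine functions of $X_0$, so they may appear in second-stage equations. In the homogeneous model, $I$ is replaced by $\tau I$.

A second-stage matrix $Y$ is a *chain* if

$$Y_{j+1,j+1}=Y_{jn},\qquad j=1,\dots,n-2. \tag{12}$$

We call $Y_{11}$ its *input* and $Y_{n-1,n}$ its *output*. If a positive semidefinite chain has zero input, then its first $n-1$ rows vanish, by induction. For $\sigma>0$, the matrix

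$$Y(\sigma):=vv^{\mathsf T},\qquad v:=(\sigma^{1/2},\sigma^{1/4},\dots,\sigma^{1/q},1)^{\mathsf T},$$

is a chain with input $\sigma$ and output $\sigma^{1/q}$.

In both problems, $X_1,\dots,X_{d+1}$ are chains. For $k=1,\dots,d$, the output of $X_k$ and the input of $X_{k+1}$ are both required to equal $x_k$. Consequently, in the homogeneous model,

$$(X_1)_{11}=0\quad\Longrightarrow\quad\text{the first $n-1$ rows of $X_{d+1}$ vanish.} \tag{13}$$

Every realization not specified below has the constraint $X_k=I$ and zero cost. Within each realization, the equations involve disjoint sets of entries of $X_k$, so they are linearly independent.

*Problem (a).* Add the equations $(X_k)_{nn}=1$ for $1\le k\le d+1$, and minimize $(X_1)_{11}$.

A strictly feasible point is obtained by setting $x_i=1/n$ and, in each chain, $Y_{jj}=Y_{jn}=1/n$ for $j<n$, $Y_{nn}=1$, and all remaining off-diagonal entries zero.

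If $X\succeq0$, $\mathcal AX=0$ and $C\bullet X\le0$, then the last column of every chain vanishes. Equation (12), the linking equations and the objective then force $X=0$. By the theorem of the alternative, the dual is strictly feasible.

The value zero is attained with $x=0$ and all chains equal to $Y(0)$. The point $y=0$, $S=C$ is dual optimal. So the model is decisive. Pairing this solution with any other solution, as in Lemma 1, shows that $(X_1)_{11}=0$ on $\mathcal Z$.

Now take $\tau=1$, $\kappa=0$, $y=0$, $S=C$, and

$$X_k=Y\bigl(\mu^{q^{-(k-1)}}\bigr)\quad(1\le k\le d+1),\qquad x_k=\mu^{q^{-k}}\quad(1\le k\le d).$$

This defines a bounded curve in $\mathcal K$. Only the last equation of (1) is violated, and its residual is $\mu$. The output of $X_{d+1}$ is $\mu^{\theta_{\rm dec}}$, whereas it vanishes on $\mathcal Z$ by (13). Hence no larger exponent is possible.

*Problem (b).* Leave the entries $(X_k)_{nn}$ of the chains unrestricted, and require the input of $X_1$ to equal one. Let $X_{d+2}$ be a further chain whose output is required to equal one. Minimize the input of $X_{d+2}$.

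Taking every chain equal to $Y(1)$ gives a feasible point. Replacing $X_{d+2}$ by $\sigma^{-1/q}Y(\sigma)$ and letting $\sigma\downarrow0$ shows that the infimum is zero. It is not attained, because zero input forces zero output. Hence $\tau=0$ on $\mathcal Z$. In the homogeneous model $(X_1)_{11}=\tau$, so the conclusion of (13) holds on $\mathcal Z$.

Take $\tau=\mu^{1/(q+1)}$, $\kappa=0$, $X_{d+2}=Y(\tau^q)$, and

$$X_k=Y\bigl(\tau^{q^{-(k-1)}}\bigr)\quad(1\le k\le d+1),\qquad x_k=\tau^{q^{-k}}\quad(1\le k\le d).$$

Then $\mathcal AX=\tau b$. To construct the dual part, put

$$\sigma_j:=\tau^{\,q+1-2^{n-j}},\qquad j=1,\dots,n.$$

Thus $\sigma_1=\tau$, $\sigma_n=\tau^q$ and $\sigma_{j+1}^2/\sigma_j=\mu$.

In realization $d+2$, give the equation $Y_{j+1,j+1}-Y_{jn}=0$ the multiplier $-\sigma_{j+1}$, and give the output equation the multiplier $\sigma_n$. Set all other multipliers to zero. Then

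$$b^{\mathsf T}y-C\bullet X=\sigma_n-\tau^q=0=\kappa .$$

The only nonzero block of $\tau C-\mathcal A^*y$ is block $d+2$. For $j<n$ it has $\sigma_j$ in position $(j,j)$ and $-\sigma_{j+1}/2$ in positions $(j,n)$ and $(n,j)$. Its other entries are zero.

Obtain $S$ by adding $(n-1)\mu/4$ to position $(n,n)$ of this block. The Schur complement of the leading diagonal submatrix is then

$$\frac{(n-1)\mu}4-\sum_{j=1}^{n-1}\frac{\sigma_{j+1}^2}{4\sigma_j}=0,$$

so $S\succeq0$. We have constructed a bounded curve in $\mathcal K$ with residuals $O(\mu)$. The output of $X_{d+1}$ on this curve is $\tau^{q^{-(d+1)}}=\mu^{\theta_{\rm gen}}$. This completes the proof. □

Take $d=0$ and $K=1$ in Problem (a), and delete the constant first stage. This gives a DSDP of order $N=n_1$ with no error exponent larger than $2^{-(N-1)}$. The exponent $2^{-(N+1)}$ in Theorem 1 is therefore optimal up to a factor of four.

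## 5 Complexity Analysis

We now return to the iterates of the algorithm.

**Theorem 4.** *Apply Algorithm 1 of [9], with $\eta=1-\gamma\in[0,1]$, to an SSDP (6) with $n_1\ge2$. Let $\theta=\theta_{\rm dec}$ if the model is decisive, and let $\theta=\theta_{\rm gen}$ otherwise.*

(a) *Every iterate satisfies $\operatorname{dist}(z,\mathcal Z)=O(\mu^\theta)$.*

(b) *Suppose that the iterates satisfy (5) for a fixed $\beta>0$ and that the model has a solution with $\tau>0$. Then $(X,S)/\tau$ is within $O(\mu^\theta)$ of the set of optimal pairs as $\mu\downarrow0$.*

(c) *For the problems of Theorem 3, iterates that satisfy (5) for a fixed $\beta>0$ obey $\operatorname{dist}(z,\mathcal Z)\ge c'\mu^{2\theta}$, where $c'>0$ is a constant.*

*Proof.* By (4), the iterates are bounded and $\operatorname{dist}(z,\mathcal L)=O(\mu)$. Part (a) follows from Theorem 2.

For (b), apply Lemma 2 to a normalized solution with $\tau>0$. It shows that $\tau$ is bounded away from zero along the iterates. For small $\mu$, the same is then true of the nearest solutions. Dividing by the $\tau$-components and using (a) proves the claim.

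For (c), note first that the model of Problem (b) is not decisive. Indeed, Theorem 2(b) would otherwise contradict Theorem 3(b). So in each problem $\theta$ is the exponent exhibited in Theorem 3.

A fixed positive multiple of the curve constructed there satisfies the hypotheses on $w$ in Lemma 2. On that curve, $(X_{d+1})_{n_1-1,n_1-1}=\mu^{2\theta}$. By Lemma 2, the same entry of the iterate is at least $c'\mu^{2\theta}$. This entry vanishes on $\mathcal Z$ by (13). □

The predictor-corrector method of [17] reduces $\mu$ by a factor $e^{L}$ in $O(\sqrt\nu\,L)$ iterations. Under the linear independence assumptions of [9], and for fixed block dimensions, the method of [9] performs each iteration in $O(K)$ operations. By Theorem 4(a), the distance to $\mathcal Z$ is therefore at most $\delta$ after

$$O\bigl(K^{3/2}\,\theta^{-1}\log(c/\delta)\bigr)$$

arithmetic operations. Here $c$ depends on the instance, while the implied constant and $\theta$ depend only on the block dimensions. The coefficient of $\log(1/\delta)$ is thus $O(K^{3/2})$. The earlier error bounds give a coefficient that is exponential in $K$.

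By Theorem 4(c), on the problems of Theorem 3 every path-following version of the algorithm needs

$$L\ge(2\theta)^{-1}\log(c'/\delta)$$

to reach distance $\delta$. As $\delta\downarrow0$, the necessary and the sufficient values of $L$ agree up to a factor of two.

## 6 Concluding Remarks

We have determined the worst-case error exponent of the homogeneous model of an SSDP with $n_1\ge2$ and $K\ge d+2$ realizations. It is $q^{-(d+1)}$ for decisive models and $q^{-(d+1)}/(q+1)$ in general. Once $K$ reaches $d+2$, further realizations cannot make the worst case any worse. Since (2) does not refer to a particular algorithm, these exponents also apply to other methods that produce bounded approximate solutions of the homogeneous model in $\mathcal K$.

Three questions remain. We have not bounded the constant in (2) in terms of the data or of $K$. Our extremal problems use at least $n_1-1$ equations in each realization, and better exponents may hold when there are fewer. Finally, for a single semidefinite block of order $N\ge2$, we have located the worst-case exponent only between $2^{-(N+1)}$ and $2^{-(N-1)}$.
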